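# A lower bound for randomized methods that access a monotone linear complementarity problem through Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel function changes only the right-hand side of the Newton system of an interior-point method. We ask how much can be achieved by arbitrary right-hand sides and diagonal scalings, chosen adaptively and at random. We consider algorithms that access the matrix of an $n$-dimensional linear complementarity problem only by solving Newton systems, one right-hand side at a time and without transposed systems. For large $n$, we construct monotone problems on which every such algorithm needs more than $n^{7/22}/\ln^3 n$ systems to halve the complementarity gap with constant probability, even from a point on the central path. The systems are solved exactly, and no neighborhood, step-size rule or feasibility of the iterates is assumed.

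**Keywords:** Linear complementarity problem, Newton system, Kernel function, Randomized algorithm, Lower bound

**AMS Subject classification:** 90C51, 90C33, 68Q17

## 1. Introduction

Interior-point methods (IPMs) halve the gap of a well-centered point of a monotone linear complementarity problem (LCP) in $O(\sqrt n)$ Newton steps [9]. Kojima et al. [8] extended this to $P_*(\kappa)$-matrices, and Ma, Végh and Vladu [10] recently improved the dependence on $\kappa$. Roos [13] introduced infeasible IPMs with full Newton steps. Kheirfam and Haghighi [7] gave such a method for $P_*(\kappa)$-LCP, in which a trigonometric kernel function defines the feasibility step, with $O((1+\kappa)^3n)$ steps per digit of accuracy. The bound $O((1+\kappa)^2n)$ is obtained in [18] for a class of search directions.

On the negative side, Todd and Ye [16] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods with prescribed directions. Redundant Klee–Minty cubes give bounds close to $\sqrt n$ for methods that stay near the central path [5, 11], and path-following methods are not strongly polynomial [1, 2]. These results restrict either the directions or the location of the iterates. Lower bounds for randomized algorithms that use matrix-vector products [3, 4] have no such restrictions, but they concern problems that one linear system solves.

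The kernel function in [7] enters only through the right-hand side of the Newton system. This suggests asking what the best right-hand sides could achieve, if they need not come from a kernel function and may be random. We prove that more than $n^{7/22}/\ln^3 n$ systems are still needed when they are the only access to the matrix (Theorem 1). The exponent is $0.318\ldots$, so a gap to the upper bound $O(\sqrt n)$ remains.

Our problems are modeled on the first test matrix of [7], which equals $(I+Z)(I-Z)^{-1}$ for the shift matrix $Z$. We replace $Z$ by a random block shift that passes a sparse signal from one block to the next. Chains of hidden directions are standard in oracle complexity [12, 17]. We also borrow the control of a planted vector by truncated second moments from [14], and the removal of adaptivity by rotation invariance from [15]. Two further difficulties arise here: later blocks leak information about earlier ones, and one Newton system passes through all the blocks.

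Sect. 2 defines the class of algorithms, and Sect. 3 constructs the problems. Sect. 4 contains the analysis and the main theorem. Sect. 5 discusses its scope.

## 2. Newton-System Algorithms

The LCP asks for $x,s\in R^n$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge 0, \tag{1}$$
where products of vectors are componentwise. It is monotone if $x^TMx\ge0$ for all $x$, that is, if $M\in P_*(0)$. We always take $q=e-Me$, where $e$ is the all-one vector. Thus $(e,e)$ lies on the central path and has gap $n$.

A *call* specifies $x,s\ge0$ with $x+s>0$, and arbitrary $g,h\in R^n$. It returns the solution of
$$M\Delta x-\Delta s=g,\qquad s\Delta x+x\Delta s=h, \tag{2}$$
which is unique for our matrices. The feasibility step of [7] has $g=\theta\nu r^0$ and $h=-\mu v\nabla\Psi(v)$. Centering steps, correctors and products with $M$ are also calls.

A *Newton-system algorithm* receives $q$, makes calls adaptively, and outputs a pair $(x,s)$. It may use randomness and any measurable computation, but has no other access to $M$. The output is a *coarse solution* if
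$$x,s\ge0,\qquad x^Ts\le n/2,\qquad \|s-Mx-q\|\le 1/10. \tag{3}$$
Every $\epsilon$-solution in the sense of [7] with $\epsilon\le1/10$ is coarse.

Throughout, $n$ is large, and $c$, $C$ and implied constants are absolute. The *overlap* of a unit vector $a$ with a subspace $V$ is $\operatorname{ov}(a,V)=\|P_Va\|^2$, where $P_V$ is the orthogonal projector. Vectors are padded with zeros when necessary.

## 3. The Hard Problems

### 3.1. Construction

For a power of two $N\ge4$, let $\ell=\ln N$ and let $L$ be the least power of two with $L\ge\ell^4$. Take the least such $N$ with $N^{22}/L\ge900n$, and put
$$Y=N^7,\quad d=Y/L,\quad r=N^8L,\quad m=rd=N^{15},\quad Y^+=\sqrt m,\quad 2^J=N^3,\quad \tau=N^{-100}.$$
Then $900n\le dm=O(n)$ and
$$d=\Theta\big(n^{7/22}/\ln^{30/11}n\big). \tag{4}$$
A probability is *negligible* if it is $O(N^{-A})$ for every fixed $A$, uniformly over the indices and procedures involved.

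We divide the coordinates into layers $0,1,\dots,K$. A layer of *level* $j$ consists of $4^jr$ groups of $2^{-j}d$ coordinates. A *period* consists of $N^3$ layers of level $0$, followed by layers of levels $1,2,\dots,J,J$. It has at most $4N^3m$ coordinates.

Let $K_0=\Theta(d)$ be the largest multiple of $N^3$ with $48K_0m\le n$. Layers $1,\dots,K$ form $K_0/N^3$ periods, so $K\le2K_0\le d$. Layer $0$ contains the remaining $n_0\ge11n/12$ coordinates.

For $k\ge1$, let layer $k$ have $r_k$ groups of size $d_k$, and put $m_k=r_kd_k$. Note that $d_k\sqrt{r_k}=\sqrt{dm}$. Choose $\sigma_k\in\{0,\pm1\}^{m_k}$ with one nonzero entry in each group, all positions and signs being uniform and independent. Define the unit vectors
$$\hat\sigma_k=\frac{\sigma_k}{\sqrt{r_k}},\qquad a_k=\frac{|\sigma_k|-e/d_k}{\sqrt{r_k(1-1/d_k)}}.$$
The vector $a_k$ is orthogonal to $e$ and depends only on the support of $\sigma_k$.

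For $1\le k<K$, *link* $k$ joins layers $k$ and $k+1$. It is *plain* if both have level $0$, and *separating* if both have level $J$. Put $\bar m_k=\max\{m_k,m_{k+1}\}\le2m_k$ and $\bar m_K=m_K$. With independent standard Gaussian vectors $\zeta_k\in R^{\bar m_k}$, let
$$b_k=\frac{\hat\sigma_{k+1}+\tau\zeta_k}{\|\hat\sigma_{k+1}+\tau\zeta_k\|}.$$
Given these vectors, choose the $Q_k$ independently and uniformly among orthogonal matrices of order $\bar m_k$ with $Q_ka_k=b_k$. Except with probability $e^{-cN^{20}}$, all links satisfy
$$\|\zeta_k\|\le N^{10},\quad\text{and hence}\quad \|b_k-\hat\sigma_{k+1}\|\le2N^{-90}. \tag{5}$$

For $p=(p_0,\dots,p_K)$, put $(Gp)_0=0$ and $(Gp)_1=-\hat\sigma_1e^Tp_0/\sqrt{n_0}$. For $k\ge1$, let $(Gp)_{k+1}$ consist of the first $m_{k+1}$ entries of $Q_kp_k$. Then $G$ is strictly lower triangular and
$$\|Gp\|^2\le\|p\|^2-\|p_K\|^2. \tag{6}$$
Our matrix is
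$$M=(I+G)(I-G)^{-1}.$$
It is lower triangular with unit diagonal. It is monotone because $x=(I-G)p$ gives $x^TMx=\|p\|^2-\|Gp\|^2$.

### 3.2. Coarse Solutions and Calls

A coarse solution gives away the last hidden vector.

**Lemma 1.** *Suppose that (5) holds. If $(x,s)$ is a coarse solution and $p=(x+s)/2$, then $\operatorname{ov}(a_K,R(p_K-e))\ge1/600$.*

**Proof.** Put $u=(s-x)/2$, so that $|u|\le p$. We have $u=G(p-e)+\varepsilon$, where $\varepsilon=\frac12(I-G)(s-Mx-q)$ has norm at most $1/10$. Hence $\|u\|^2\le\|G(p-e)\|^2+e^Tp/5$, and (6) gives
$$n/2\ge \|p\|^2-\|u\|^2\ge\tfrac95e^Tp-n+\|p_K-e\|^2.$$
Thus $e^Tp\le5n/6$ and $\|p_K-e\|^2\le3n/2$.

Let $A_0=(n_0-e^Tp_0)/\sqrt{n_0}\ge\sqrt n/12$ and $A_k=a_k^T(p_k-e)$. Since $|\hat\sigma_k|^Tp_k\ge\hat\sigma_k^Tu_k$, (5) yields
$$\sqrt{1-1/d_k}\,A_k\ge A_{k-1}-\frac{e^Tp_k}{\sqrt{dm}}-\|\varepsilon_k\|-2nN^{-90}.$$
The subtracted terms sum over $k$ to at most $\sqrt n/36+\sqrt K/10+o(1)$. By induction all $A_k$ are positive, so the factor on the left can be dropped. We obtain $A_K\ge\sqrt n/20$, which proves the claim. □

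With $\Delta x=(I-G)p$, system (2) becomes
$$p=DGp+h',\qquad D=\operatorname{diag}\Big(\frac{s-x}{s+x}\Big),\qquad h'=\frac{h+xg}{s+x}, \tag{7}$$
and $\Delta s=(I+G)p-g$. A call can therefore be answered by computing $Q_1p_1,\dots,Q_{K-1}p_{K-1}$ in this order. We say that it *submits* $p_k$ to layer $k$.

## 4. Analysis of the Hard Problems

We use the thresholds
$$\omega_k=Y/\bar m_k,\qquad \omega_k^+=Y^+/\bar m_k.$$
We first show that if the overlap at layer $k$ is at most $\omega_k^+$, then at every later layer $j$ it is very likely to be at most $\omega_j$. We then show that one call uncovers only a bounded number of layers of level $0$.

### 4.1. A Single Link

Fix a link $k$ and drop the index from $Q,b,\zeta,\bar m$. Write $\sigma,a,r',m'$ for the data of layer $k+1$, and put $\rho=1/d_{k+1}$. Then
$$r\le r'=\rho m',\qquad m\le m'\le\bar m\le N^{18},\qquad 1/d\le\rho=o(1).$$

A *free frame* is a uniformly random $\bar m\times(d+1)$ matrix $F$ with orthonormal columns. An *$\omega$-frame* is, given $b$, uniform among such matrices with $F^Tb=\eta$, where $\eta=\sqrt\omega\,e_1$.

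We use the following fact [6, Ch. 7]. If $F$ is free and $W$ has $i\in\{1,2\}$ orthonormal columns, then $X=F^TW$ has density proportional to
$$\det(I-X^TX)^{(\bar m-d-i-2)/2}\quad\text{on }\{X^TX\prec I\}. \tag{8}$$
For $i=1$ we denote this density by $f$.

**Lemma 2.** *Let at most $d$ vectors be submitted adaptively to layer $k$, with a span whose overlap with $a_k$ is at most $\omega$. Given $a_k$ and $b$, their products with $Q$ can be simulated exactly from $a_k$ and an $\omega$-frame. If an independent free frame is used instead, the answers are distributed as products with an independent uniform orthogonal matrix.*

**Proof.** We may assume that the submitted vectors $v_t$ are orthonormal. Choose successively orthonormal vectors $o_t\in R^{d+1}$ with $\eta^To_t=a_k^Tv_t$. This is possible since $\sum_t(a_k^Tv_t)^2\le\omega$ and $t\le d$. Answer $Fo_t$.

Both $Fo_t$ and $Qv_t$ are unit vectors, orthogonal to the earlier answers, with inner product $a_k^Tv_t$ with $b$. Their conditional laws are invariant under the orthogonal maps fixing $b$ and the earlier answers. These properties determine the law. For a free frame, omit $b$ from the argument. □

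The next lemma shows that an $\omega_k$-frame is close to a free one. For a separating link, this remains true when the next support is known.

**Lemma 3.** *Let $R_k$ be the density of an $\omega_k$-frame relative to a free frame, after averaging over $b$. If the link is separating, average conditionally on the support of $\sigma$. Then $R_k>0$ and, for a free frame $F$,*
$$\mathsf E R_k(F)^2\le\begin{cases}1+O(N^{-3})&\text{for a plain link},\\ 1+O(1/L)&\text{otherwise.}\end{cases}$$

**Proof.** Write $\omega=\omega_k$. The quantity $f(\eta)R_k(F)$ is the density of $F^Tb$ at $\eta$ for fixed $F$, which is positive.

Let $\tilde b$ be an independent copy of $b$, generated from the same support in the separating case. Put $\gamma=b^T\tilde b$. Apply (8) to the normalized vectors $b\pm\tilde b$. The joint density of $(F^Tb,F^T\tilde b)$ at $(\eta,\eta)$ is then a constant multiple of
$$H(\gamma)=(1-\gamma^2)^{-(d+1)/2}\left(\frac{1-2\omega/(1+\gamma)}{1-2\omega}\right)_+^{(\bar m-d-4)/2}.$$
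If $b$ were uniform on the sphere, $R_k$ would be identically one. Consequently,
$$\mathsf ER_k^2=\mathsf EH(\gamma)/\mathsf EH(\gamma_0), \tag{9}$$
where $\gamma_0$ is the inner product of two independent uniform unit vectors.

Let $\gamma_1$ be the value of $\gamma$ with $\tau$ replaced by zero. It is an average of $r'$ independent symmetric variables in $\{0,\pm1\}$. Each is nonzero with probability $1$ in the separating case and $\rho$ otherwise. Put $n_*=r'$ and $n_*=m'$ in these respective cases. Since $\sqrt{n_*}\le r'$, direct calculation gives
$$\mathsf E\gamma_1^2=\frac1{n_*},\qquad \mathsf E\gamma_1^4=\frac3{n_*^2}+O\Big(\frac1{n_*r^2}\Big),\qquad \mathsf Ee^{\sqrt{n_*}|\gamma_1|}=O(1).$$
The same relations hold for $\gamma_0$ with $n_*=\bar m$. In every case $Y^2/n_*\le1/L$.

We first discard the event that $|\gamma_1|>1/4$ or that (5) fails for either copy. It has probability at most $e^{-cr}$. We always have $H(\gamma)\le e^{2Y}(1-\gamma^2)^{-(d+1)/2}$. Moreover, $(1-\gamma^2)^{-1}=1+\alpha^2/\beta^2$, where $\alpha$ and $\beta$ are the lengths of the components of $\hat\sigma+\tau\zeta$ along and orthogonal to $\tilde b$. Given $\sigma$ and $\tilde b$ these are independent, and $\beta^2$ stochastically dominates $\tau^2\chi^2_{\bar m-1}$. Hence $\mathsf EH^2\le e^{O(Y+d\ell)}=e^{O(Y)}$. As $r\ge NY$, Cauchy–Schwarz shows that the discarded event contributes negligibly. The event $|\gamma_0|>1/4$ is treated in the same way.

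On the complex disc $|t|\le1/2$, $\ln H$ is analytic and $|\ln H(t)|\le CY|t|$. Off the discarded event, replacing $\gamma$ by $\gamma_1$ therefore changes $H$ by a factor $1+O(N^{-80})$. Cauchy's estimates also give, for real $|t|\le1/4$,
$$H(t)=1+\sum_{j=1}^5c_jt^j+O\big(Y^6t^6e^{CY|t|}\big),\qquad c_j=O(Y^j).$$
Odd moments vanish, so each expectation in (9) equals
$$1+\frac{c_2}{n_*}+\frac{3c_4}{n_*^2}+O\Big(\frac{Y^4}{n_*r^2}+\frac{Y^6}{n_*^3}+N^{-80}\Big).$$
This is always $1+O(1/L)$. For a plain link, both expectations have $n_*=m$. Their main terms then agree, and their errors are $O(N^{-3})$. □

In the next three lemmas, $F=(u,U)$ is an $\omega_k^+$-frame with first column $u$. Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to its columns. For $\xi\in R^d$, let $w=w(\xi)$ consist of the first $m'$ entries of
$$(\beta u+\mathrm iU\xi)/\sqrt{r'},\qquad \beta=\sqrt{\bar mY^+}.$$

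**Lemma 4.** *Compare the law of $(\sigma,F,\zeta^\perp)$ with the law obtained from a free frame independent of $(\sigma,\zeta)$. On the event (5), the relative density is at most $e^{O(Y^+)}$. It is also at most*
$$\Lambda=N^{O(1)}e^{-Y^+/2}(2\pi\bar m)^{-d/2}\int_{R^d}e^{w^T\sigma-\tau^2\|\xi\|^2/2}\,d\xi.$$

**Proof.** Write $\omega=\omega_k^+$ and $z=\hat\sigma+\tau\zeta$. The first law is the second conditioned on $F^Tb=\eta$. Given $(\sigma,F,\zeta^\perp)$, this condition reads $F^Tz=\|z^\perp\|\eta/\sqrt{1-\|\eta\|^2}$. The Jacobian of this expression in $\eta$ is $\|z\|^{d+1}/(1-\omega)$, which is at most $2$ under (5). The relative density is therefore at most
$$\frac{\varphi(U^T\hat\sigma)}{\tau f(\eta)},$$
where $\varphi$ is the density of $\mathcal N(0,\tau^2I_d)$.

Since $d^2\le\bar m$ and $\bar m\omega^2\le1$,
$$f(\eta)=\frac{\Gamma(\bar m/2)(1-\omega)^{(\bar m-d-3)/2}}{\pi^{(d+1)/2}\,\Gamma((\bar m-d-1)/2)}\ge c\Big(\frac{\bar m}{2\pi}\Big)^{d/2}e^{-Y^+/2}.$$
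This gives the first bound. For the second, note that $\beta u^Tb=Y^+$, so (5) implies $1\le2e^{\beta u^T\hat\sigma-Y^+}$. Multiply by this factor and express $\varphi$ by Fourier inversion. □

**Lemma 5.** *Let $V\subset R^{m'}$ be a subspace of dimension at most $d$, chosen from $F$ and independent randomness. Then $\operatorname{ov}(a,V)>Y/(2m')$ has negligible probability.*

**Proof.** *Step 1: reduction to an exponential moment.* Put $\chi=|\sigma|-\rho e$ and $\lambda^2=Y^+/r'\le N^{-1/2}$. The event in question implies $\|P_V\chi\|^2\ge\rho dL/4$.

The component of $u$ orthogonal to $b$ has a uniform direction. Thus, except with negligible probability, $\|\operatorname{Re}w\|_\infty\le2\lambda^2+\ell\lambda\le1$.

Let $t$ be a standard Gaussian vector in $V$, divided by $7\sqrt{\ell\rho d}$. Call $t$ *admissible* if $\|t\|_\infty\le1$ and $\rho\|t\|^2\le1$. This has probability $1-o(1)$. On the event in question, with conditional probability at least $1/10$, $t$ is admissible and $t^T\chi\ge\ell^{3/2}/14$. By Lemma 4 and Markov's inequality, it suffices to prove
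$$\mathcal I:=\mathsf E\big[\Lambda e^{t^T\chi};\ t\text{ admissible},\ \|\operatorname{Re}w\|_\infty\le1\big]\le N^{O(1)}, \tag{10}$$
where $F$ is now free and independent of $\sigma$.

*Step 2: averaging over $\sigma$ and $t$.* Let $\tilde t$ be $t$ minus its mean in each group, and put $c_i=\cosh w_i-1$. With sums taken over one group, define
$$A=1+\rho\sum c_i,\qquad A^+=\max\{|A|,\tfrac12\},\qquad \Theta=A^+\exp\Big(\rho^2\sum|c_i|^2\Big).$$
The expectation $\mathsf E_\sigma e^{w^T\sigma+t^T\chi}$ is a product over the groups. Each factor is
$$\rho\sum e^{\tilde t_i}\cosh w_i=A+\rho\sum\tilde t_ic_i+O\Big(\rho\sum\tilde t_i^2\Big).$$
Expanding its squared modulus shows that its modulus is at most
$$A^+\exp\Big(\sum\tilde t_iv_i+C\rho\sum\tilde t_i^2\Big),\qquad v_i=\frac{\rho\operatorname{Re}(\bar Ac_i)}{(A^+)^2},\qquad |v_i|\le2\rho|c_i|.$$
For admissible $t$, the quadratic terms total $O(1)$. The Gaussian expectation of $e^{\tilde t^Tv}$ is at most $e^{\|v\|^2/4}$. Therefore
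$$\mathcal I\le N^{O(1)}e^{-Y^+/2}(2\pi\bar m)^{-d/2}\int\mathsf E\Big[\prod\Theta;\ \|\operatorname{Re}w\|_\infty\le1\Big]e^{-\tau^2\|\xi\|^2/2}d\xi. \tag{11}$$

*Step 3: averaging over $F$.* Since $\prod\Theta\le C^{r'}$, the range $\|\xi\|>N^{120}$ contributes $o(1)$ to (11).

For the remaining $\xi\ne0$, generate the orthonormal pair $(u,U\xi/\|\xi\|)$ by Gram–Schmidt from two independent $\mathcal N(0,I/\bar m)$ vectors. The $2\times2$ triangular factor is independent of the pair. It lies within $N^{-200}$ of the identity with probability at least $N^{-O(1)}$. On $\{\|\operatorname{Re}w\|_\infty\le2\}$, the function $\ln\prod\Theta$ is $O(m')$-Lipschitz in the maximum norm.

At the cost of a factor $N^{O(1)}$, we may thus relax the restriction in (11) to $\|\operatorname{Re}w\|_\infty\le2$ and take
$$w_i=\lambda Z_i+\mathrm i\vartheta Z_i',\qquad \vartheta^2=\frac{\|\xi\|^2}{\bar mr'},$$
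with independent standard normal $Z_i,Z_i'$. The groups are now independent, and
$$\mathsf EA=e^{(\lambda^2-\vartheta^2)/2},\qquad \mathsf E|A-\mathsf EA|^2\le\rho\delta,\qquad \delta:=\mathsf E|c_i|^2\le C\min\{1,\lambda^4+\vartheta^4\}.$$
Under the restriction, the exponent in $\Theta$ is $O(\rho)$. Its exponential factor therefore has restricted second moment at most $1+C\rho\delta$.

If $\vartheta>1$, then $\mathsf E(A^+)^2\le e^{-1}+\frac14+o(1)$, so the restricted mean of $\Theta$ is at most $0.9$. This range contributes at most $0.9^{r'}e^{O(d\ell)}=o(1)$.

If $\vartheta\le1$, then $\mathsf EA>0.6$, and Chebyshev's inequality gives $\mathsf E(A^+)^2\le(\mathsf EA)^2+C\rho\delta$. The restricted mean of $\prod\Theta$ is then at most
$$\exp\Big(\frac{Y^+}2-\frac X2+C\,\frac{(Y^+)^2+X^2}{m'}\Big),\qquad X=\frac{\|\xi\|^2}{\bar m}\le r'.$$
As $(Y^+)^2\le m'$, we obtain
$$\mathcal I\le N^{O(1)}\big(1+\mathsf E[e^{CX^2/m'};X\le r']\big),\qquad X\sim\chi_d^2.$$
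For $X\le10d$ the exponent is bounded. For $10d<X\le r'$ it is at most $C\rho X\le X/8$, and $\mathsf E[e^{X/8};X>10d]\le e^{-5d/4}2^{d/2}\le1$. This proves (10). □

The last lemma of this subsection shows that a linear map cannot turn $b$ into $a$. Its proof uses the standard Cauchy–Schwarz count of additive quadruples.

**Lemma 6.** *Let a matrix $B\in R^{m'\times\bar m}$ and a subspace $V$ of dimension at most $d+2$ be chosen from $F$ and independent randomness. Then $\operatorname{ov}(a,V+RBb)>0.9$ has negligible probability.*

**Proof.** The space $V'=V+B\operatorname{span}(F,\zeta^\perp)$ has dimension at most $2d+4$, and $V+RBb\subset V'+RB\sigma$. Since $r\ge\sqrt NY^+$, the first bound of Lemma 4 reduces the claim to
$$\mathsf P\big(\operatorname{ov}(a,V'+RB\sigma)>0.9\big)\le e^{-cr}$$
for fixed $V'$ and $B$.

Hoeffding's inequality gives $\mathsf P(v^Ta>0.1)\le e^{-cr}$ for every unit vector $v$. A $\frac12$-net of size $5^{2d+4}$ then gives $\operatorname{ov}(a,V')\le0.04$, except with probability $e^{-cr}$. Put $B'=(I-P_{V'})B$. By symmetry under $\sigma\mapsto-\sigma$, it remains to bound the probability $\delta$ of
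$$a^TB'\sigma>0.9\|B'\sigma\|. \tag{12}$$

Draw $\sigma,\sigma'$ with a common support and independent signs. Let $(\sigma'',\sigma''')$ be a conditionally independent copy of this pair given $\sigma+\sigma'$. By two applications of Cauchy–Schwarz, all four vectors satisfy (12) with probability at least $\delta^4$.

In that case, both $a$ and $a''$ make an angle with cosine above $0.9$ with $B'(\sigma+\sigma')$. Hence $a^Ta''>0.62$, and the two supports agree in more than $0.62r'$ groups. But agreements are independent and have probability $(1+\rho)/2$. Thus $\delta^4\le e^{-cr}$. □

### 4.2. The Whole Chain

For $1\le k<K$, a *$k$-probe* is a randomized procedure that is given $\sigma_1,\dots,\sigma_k$ and $Q_1,\dots,Q_{k-1}$. It adaptively submits at most $d$ vectors to each layer $j\ge k$, in any order. For $j<K$ it receives their products with $Q_j$.

The probe is *stopped at layer $j$*, before receiving an answer, when the span submitted there has overlap with $a_j$ above a threshold. The threshold is $\omega_k^+$ for $j=k$ and $\omega_j$ for $j>k$. By (7), a probe can run a Newton-system algorithm for up to $d$ calls, unless it is stopped.

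**Lemma 7.** *For every $k$-probe with output $Z$ there is a randomized map $\Phi$ such that, for every measurable set $\mathcal B$,*
$$\mathsf P\big(\text{not stopped},\ (\sigma_{k+1},\zeta_k,Z)\in\mathcal B\big)\le C\,\mathsf P\big((\sigma_{k+1},\zeta_k,\Phi(F_k))\in\mathcal B\big)^{1/2},$$
*where $F_k$ is an $\omega_k^+$-frame.*

**Proof.** If $k=K-1$, apply Lemma 2. Otherwise let $j^*$ be the first separating link after $k$. By Lemma 2, we may simulate link $k$ with $F_k$, and each link $k<j\le j^*$ with an $\omega_j$-frame $F_j$. The triples $(\sigma_{j+1},\zeta_j,F_j)$ are independent.

Divide the probability measure by $\mathcal R=\prod_{j=k+1}^{j^*}R_j(F_j)$, and call the result $\mathsf P^*$. Under $\mathsf P^*$:

- the triples remain independent, and triple $k$ keeps its law;
- each $F_j$ with $k<j\le j^*$ is free;
- $F_{j^*}$ is independent of the support of $\sigma_{j^*+1}$, and hence of everything used beyond link $j^*$.

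The product contains at most $N^3$ plain links and $O(\ell)$ other links. Lemma 3 gives $\mathsf E^*\mathcal R^2=O(1)$. Therefore $\mathsf P(\mathcal E)\le C\,\mathsf P^*(\mathcal E)^{1/2}$ for every event $\mathcal E$.

We now work backwards under $\mathsf P^*$. Removing a stopping rule can only increase the probability that we are bounding, so first remove the rules beyond layer $j^*$. By Lemma 2, link $j^*$ can be answered by an independent uniform orthogonal matrix. Remove the stopping rule at layer $j^*$ as well.

The run no longer uses $a_{j^*}$. If $j^*-1>k$, then $F_{j^*-1}$ is a free frame independent of all other data still in use, and the same replacement applies to it. Continue down to link $k+1$. The resulting run depends on triple $k$ only through $F_k$. Its output defines $\Phi(F_k)$, with an arbitrary value if it is stopped at layer $k$. □

**Corollary 1.** *For every $k$-probe, each of the following events has negligible probability.*

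(a) *It is stopped at a layer $j>k$.*

(b) *It is not stopped, and it outputs a matrix $B$ and a subspace $V$ with $\dim V\le d+2$ and $\operatorname{ov}(a_{k+1},V+RBb_k)>0.9$.*

**Proof.** For (a), fix $j>k$ and $i\le d$. A $(j-1)$-probe can run the given probe until it is about to submit its $i$-th vector to layer $j$, and output the span of these $i$ vectors. Since $\omega_j\ge Y/(2m_j)$, Lemmas 5 and 7 apply. Sum over $i$ and $j$. Part (b) follows from Lemmas 6 and 7. □

### 4.3. The Effect of One Newton System

Fix an algorithm making at most $d-1$ calls. We count the computation of $q$ as its first call. Layer $k$ is *hidden* at a given time if, for every $j\ge k$, the span of the vectors submitted to layer $j$ has overlap at most $\omega_j$ with $a_j$.

**Lemma 8.** *Except with probability $O(N^{-16})$, the following holds for every call and every $k$ such that layers $k,\dots,k+10^5+1$ have level $0$. If layer $k$ is hidden before the call, then layer $k+10^5$ is hidden after it.*

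**Proof.** Fix the call and $k$, and consider the event that layer $k$ is hidden before the call. We discard polynomially many events of negligible probability. All thresholds below equal $\omega=N^{-8}$ or $\omega^+=N^{-15/2}$.

Let $V_j$ be the span previously submitted to layer $j$. Let $v_j$ be the normalized component of the new vector $p_j$ orthogonal to $V_j$, or zero if this component vanishes. The call increases the overlap at layer $j$ by $y_j^2$, where $y_j=a_j^Tv_j$.

By (7), the component of $p_{j+1}$ orthogonal to $V_{j+1}$ has the form
$$Bz+h'',\qquad z=Q_jv_j.$$
A $j$-probe that has run the earlier calls can compute $v_j$, $y_j$, $B$ and $h''$ without another submission.

Condition on all $\sigma_i$ and $\zeta_i$, on $Q_1,\dots,Q_{j-1}$, on the algorithm's randomness, and on all products from earlier calls. Then $Q_j$ is uniform subject to its values on $V_j+Ra_j$. Hence
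$$z=z_0+\alpha\xi, \tag{13}$$
where $z_0\in Q_jV_j+Rb_j$ is fixed and $\xi$ is a uniform unit vector in $E=(Q_jV_j+Rb_j)^\perp$. If $v_j\ne0$, then $\alpha^2\ge1-y_j^2/(1-\omega)$.

*Step 1: $y_{j+1}^2\le0.9$.* Generate $\xi$ by projecting an independent Gaussian vector $\zeta'$ onto $E$ and normalizing. Then
$$Bz+h''\in\operatorname{span}(h'',BQ_jV_j,B\zeta')+RBb_j.$$
A $j$-probe can draw $\zeta'$ itself, so Corollary 1(b) applies.

*Step 2: contraction.* Suppose that $\omega^+/2<y_j^2\le0.9$. By a fixed rule, choose a unit vector $v'$ orthogonal to $V_j$, $v_j$ and $a_j$. Put $z'=Q_jv'$ and $\epsilon=\sqrt{\omega^+/2}/|y_j|\le1$.

For each choice of sign, consider a $j$-probe that runs the earlier calls and submits $\epsilon v_j\pm v'$ to layer $j$. Its overlap there is at most $\omega+\omega^+/2\le\omega^+$. From the answer it computes
$$p^\pm=\epsilon(Bz+h'')\pm Bz'$$
and submits this vector to layer $j+1$. Corollary 1(a), applied to each probe separately, gives $|a_{j+1}^Tp^\pm|\le\sqrt\omega\|p^\pm\|$. Adding these inequalities yields
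$$|a_{j+1}^T(Bz+h'')|\le\sqrt\omega\big(\|Bz+h''\|+\|Bz'\|/\epsilon\big).$$
Call link $j$ *exceptional* if $\omega^+/2<y_j^2\le0.9$ and $\|Bz'\|>N^{1/8}\|Bz+h''\|$. If the present link is not exceptional, then
$$|y_{j+1}|\le2N^{1/8}\sqrt\omega/\epsilon\le3N^{-1/8}|y_j|. \tag{14}$$

*Step 3: exceptional links are rare.* Keep the conditioning of (13) and the hypothesis of Step 2. Then $\alpha\ge0.3$, and $z'$ is a uniform unit vector in $E$. Let $\varsigma^2=\mathsf E\|Bz'\|^2$, which we may assume positive. Markov's inequality gives $\mathsf P(\|Bz'\|>N^{1/16}\varsigma)\le N^{-1/8}$.

Let $\delta=\mathsf P(\|Bz+h''\|<N^{-1/16}\varsigma)$. For two independent copies of $\xi$, with probability at least $\delta^2$ we have
$$\|B(\xi-\tilde\xi)\|\le7N^{-1/16}\varsigma.$$
The vector $\xi-\tilde\xi$ has a uniform direction, and has length at least one except with negligible probability. Represent this direction by a standard Gaussian vector $\zeta''$ in $E$. Up to a negligible term,
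$$\delta^2\le\mathsf P\big(\|B\zeta''\|\le10N^{-1/16}\|BP_E\|_F\big).$$
If $\beta_i$ are the singular values of $BP_E/\|BP_E\|_F$, the Laplace transform gives
$$\mathsf P\big(\|B\zeta''\|\le t\|BP_E\|_F\big)\le\sqrt e\prod_i(1+\beta_i^2/t^2)^{-1/2}\le\sqrt e\,t.$$
Hence $\delta=O(N^{-1/32})$, and link $j$ is exceptional with conditional probability at most $N^{-1/33}$.

The conditioning determines which earlier links are exceptional. Therefore, except with probability $O(N^{-30})$, fewer than $1000$ of the links $k+1,\dots,k+10^5-2$ are exceptional. Among them there are then $40$ consecutive links that are not exceptional.

*Step 4: conclusion.* Since $(3N^{-1/8})^{40}<\sqrt{\omega^+/2}$, Step 1 and (14) give a layer $k<i<k+10^5$ with $y_i^2\le\omega^+/2$. After the call, its overlap is at most $\omega^+$. By Corollary 1(a), layer $i+1$ is then hidden, and so is layer $k+10^5$. Finally, sum over the at most $N^{14}$ choices of the call and of $k$. □

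### 4.4. The Complexity Bound

**Theorem 1.** *For every sufficiently large $n$ there is a distribution on lower triangular matrices $M\in P_*(0)$ of order $n$ with unit diagonal that has the following property. For $q=e-Me$, every Newton-system algorithm making at most*
$$\frac{n^{7/22}}{\ln^3n}$$
*calls outputs a coarse solution of (1) with probability at most $n^{-1/2}$. In particular, every such randomized algorithm has success probability at most $n^{-1/2}$ on some fixed monotone problem.*

**Proof.** Use the distribution of Sect. 3. By (4), the number of calls, including the one for $q$, is $o(d)=o(K_0)$. Initially, layer $1$ is hidden.

At each call, apply Lemma 8 to a hidden layer of level $0$. If too few layers of level $0$ remain in its period, use the first layer of the next period instead. This advances by at most $2\cdot10^5+3$ layers of level $0$ per call. Hence, except with probability $O(N^{-16})$, layer $K-1$ is hidden at the end.

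Consider the $(K-1)$-probe that runs the algorithm, forms $p=(x+s)/2$ from its output, and submits $p_K-e$ to layer $K$. Suppose that layer $K-1$ is hidden at the end, that (5) holds, and that the output is coarse. By Lemma 1, the probe is then stopped at layer $K$. This has negligible probability by Corollary 1(a).

The success probability is therefore $O(N^{-16})$, which is at most $n^{-1/2}$ because $n\le N^{22}$. The last assertion follows by averaging over $M$. □

## 5. Concluding Remarks

No choice of kernel functions, diagonal scalings, correctors or step sizes, deterministic or random, can bring the number of Newton systems below $n^{7/22}/\ln^3n$, as long as these systems are the only access to $M$. Since $P_*(0)\subset P_*(\kappa)$, this holds for every $\kappa\ge0$, and for feasible and infeasible methods alike.

The theorem counts right-hand sides. It does not bound factorizations or arithmetic operations: our matrices are triangular, so the problems are easy once their entries are known. The proof also does not cover systems involving $M^T$. The optimal exponent for randomized Newton-system algorithms on monotone problems lies between $7/22$ and $1/2$, and we have not determined it.
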